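# Termination of the Chase on Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wong's chase tests implication of generalized acyclic join dependencies (GAJDs) by applying J-rules to a tableau, and it always halts. On the numerical values of a distribution, a J-rule acts as a marginalize-product-join mapping. We ask when finitely many such mappings, in a freely chosen order, produce a distribution satisfying all the given dependencies. For a set of two-edge GAJDs (saturated conditional independencies), this is possible for every distribution exactly when the set is equivalent to a single GAJD. The criterion fails for three edges. We give six three-edge GAJDs that are equivalent to one tree dependency, although almost no distribution on binary domains has a finite chase. Finally, for three fixed conditional independencies on four attributes with fixed finite domains, it is undecidable whether a strictly positive rational distribution has a finite chase. With three attributes the question is decidable.

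## 1 INTRODUCTION

In relational database theory the *chase* [12] serves two purposes. Run on a tableau, it decides whether a set of join dependencies implies another one. Run on a relation, it enforces the dependencies on the data. Both computations are finite, because they only add tuples built from values already present.

Wong [19] carried the chase over to probability distributions and their *generalized acyclic join dependencies* (GAJDs). His J-rules compute a probability for each row they generate, and he describes them as a finite Church-Rosser system. For the implication test the correspondence with databases is exact (see also [7, 20]). That test, however, never reads the probabilities. We study whether the correspondence survives when the probabilities are actually computed, that is, whether finitely many J-rules can enforce a set of GAJDs on a distribution.

We obtain three results. First, if every given GAJD has two edges, then every distribution has a finite chase if and only if the set is equivalent to a single GAJD. Second, this cannot be extended to three edges. We exhibit a set equivalent to a single GAJD whose relational chase ends in six steps, while almost no distribution on binary domains has a finite chase. Third, the existence of a finite chase for a given rational distribution is undecidable for one fixed set of three two-edge GAJDs on four attributes. Four attributes is the least number for which this happens. None of these results affects the validity of Wong's implication test.

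The closest relational result is due to Sagiv [16]. For a lossless scheme with full tuple-generating dependencies, he showed that the recursion in the chase can be replaced by relational algebra exactly when the dependencies are equivalent to a single join dependency. Our first two results show where the probabilistic counterpart holds and where it breaks down. Finite convergence is also known for iterative proportional fitting of decomposable models [8], but that procedure adjusts marginals, whereas ours keeps the common marginals and imposes independencies. Undecidability of termination for the relational chase [3] depends on rules that create new values, and our domains are fixed. A chase on weighted relations has recently been studied for inclusion dependencies [9].

Our undecidability proof belongs to the line of work on matrix mortality [2, 14, 15], which has also been applied to sequences of quantum measurements [5]. Those theorems do not apply directly here, because a J-rule that supplies a matrix is accompanied by one that supplies its transpose.

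Section 2 defines the chase on distributions. Section 3 proves the criterion for termination, and Section 4 gives the three-edge example. Section 5 treats the decision problem. Section 6 lists what remains open.

## 2 THE CHASE ON DISTRIBUTIONS

### 2.1 GENERALIZED ACYCLIC JOIN DEPENDENCIES

Let $R$ be a set of $l$ attributes with finite domains. We write $\Phi^{\downarrow X}$ for the marginal of a distribution $\Phi$ on $X\subseteq R$, and $XY$ for $X\cup Y$. Zero probabilities are allowed, and $0/0=0$.

A *hypertree* is a family $\mathbf Q=\{Q_1,\dots,Q_q\}$ of *edges* with union $R$, ordered so that each $S_i=Q_i\cap(Q_1\cup\dots\cup Q_{i-1})$, $i\ge2$, lies in an earlier edge. Its *marginalize-product-join mapping* is

$$m_{\mathbf Q}(\Phi)=\frac{\Phi^{\downarrow Q_1}\cdots\Phi^{\downarrow Q_q}}{\Phi^{\downarrow S_2}\cdots\Phi^{\downarrow S_q}}.\tag{1}$$

The distribution $\Phi$ satisfies the GAJD $\otimes\mathbf Q$ if $m_{\mathbf Q}(\Phi)=\Phi$. For two edges we write the right side of Equation 1 as $\Phi^{\downarrow Q_1}\otimes\Phi^{\downarrow Q_2}$. A two-edge GAJD states that $Q_1$ and $Q_2$ are conditionally independent given $Q_1\cap Q_2$.

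The *graph* of $\mathbf Q$ joins two attributes when some edge contains both. We use the following standard facts.

**Lemma 1** [1, 4, 10].

(a) $m_{\mathbf Q}(\Phi)$ is a distribution with the same marginal as $\Phi$ on every edge of $\mathbf Q$. In particular, $m_{\mathbf Q}$ is idempotent.

(b) $\Phi$ satisfies $\otimes\mathbf Q$ iff it is a product of nonnegative functions on the edges of $\mathbf Q$.

(c) The graph of a hypertree is chordal, and each of its cliques lies in an edge. The maximal cliques of a chordal graph form a hypertree.

(d) In a chordal graph, an inclusion-minimal set whose removal leaves a disconnected graph is a clique, possibly empty.

(e) (Hammersley-Clifford.) Suppose $\Phi$ is strictly positive, and any two nonadjacent attributes of a graph $G$ are independent given all the others. Then $\Phi$ is a product of positive functions on the cliques of $G$.

On strictly positive distributions, $m_{\mathbf Q}$ is a rational mapping that preserves positivity. It is also continuous at distributions with zeros. Indeed, if a denominator $\Phi^{\downarrow S_i}(t)$ vanishes, then $0\le m_{\mathbf Q}(\Psi)(t)\le\Psi^{\downarrow S_i}(t)\to0$ as $\Psi\to\Phi$.

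### 2.2 J-RULES AS MAPPINGS

The J-rule for $\otimes\mathbf Q$ assigns to a joined row the value in Equation 1 [19, Equation 5]. By *applying* this rule to a distribution we mean making that assignment at all tuples at once, which replaces $\Phi$ by $m_{\mathbf Q}(\Phi)$. The support of $\Phi$ is then replaced by the join of its projections on the edges, as in the relational chase.

Let $\mathbf C$ be a set of GAJDs, which we identify with their hypertrees. A *sequence* is a finite word $W$ over $\mathbf C$, and $m_W$ applies its rules from left to right. We say that $W$ *terminates* on $\Phi$ if $m_W(\Phi)$ satisfies every member of $\mathbf C$. If some sequence does so, $\Phi$ *has a finite chase*. By idempotence, we may assume that consecutive letters differ.

Two sets of GAJDs are *equivalent* if the same distributions satisfy them, for all finite domains.

*Example 1.* Let $\mathbf Q=\{A_1A_2,A_2A_3A_4\}$ and $\mathbf Q'=\{A_1A_2A_3,A_3A_4\}$. The calculation in [19, Example 3] shows that $m_{\mathbf Q'}(m_{\mathbf Q}(\Phi))=m_{\mathbf R}(\Phi)$ for $\mathbf R=\{A_1A_2,A_2A_3,A_3A_4\}$. Thus the sequence $\mathbf Q\mathbf Q'$ terminates on every distribution. $\square$

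### 2.3 THE GRAPH OF A SET OF DEPENDENCIES

We say that $\mathbf Q$ *splits* a nonempty set $\Delta\subseteq R$ if $\Delta$ induces a disconnected subgraph of the graph of $\mathbf Q$. For two edges, this means that $\Delta$ avoids $Q_1\cap Q_2$ and meets both edges.

Let $G(\mathbf C)$ be the graph joining two attributes when no member of $\mathbf C$ splits the pair. By Lemma 1(c), each clique of $G(\mathbf C)$ lies in an edge of every member of $\mathbf C$. Hence all rules preserve the marginals on these cliques. Also, any distribution that is a product of nonnegative functions on these cliques satisfies $\mathbf C$.

We shall work with the following condition, which is related to the conflict-free sets of [1].

$(\ast)$ *$G(\mathbf C)$ is chordal, and every set inducing a disconnected subgraph of it is split by some member of $\mathbf C$.*

To test the condition we use a version of the two-tuple relations of [17]. Let $\Theta_\Delta$ be the uniform distribution on the binary tuples that are constant on $\Delta$. If $\mathbf Q$ does not split $\Delta$, then $\Theta_\Delta$ is proportional to a product of equality indicators on the edges, so it satisfies $\otimes\mathbf Q$. If $\mathbf Q$ splits $\Delta$, take the tuple equal to 1 on one component of $\Delta$ and 0 elsewhere. It has probability zero, although each of its edge projections has positive probability. So $\Theta_\Delta$ satisfies $\otimes\mathbf Q$ iff $\mathbf Q$ does not split $\Delta$.

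Suppose now that $\mathbf C$ is equivalent to $\otimes\mathbf R$. Then $\mathbf C$ and $\mathbf R$ split the same sets, so $G(\mathbf C)$ is the graph of $\mathbf R$ and $(\ast)$ holds. Every sequence preserves the marginals on the edges of $\mathbf R$, and these marginals determine a distribution satisfying $\otimes\mathbf R$. This proves:

**Lemma 2** *If $\mathbf C$ is equivalent to a GAJD $\otimes\mathbf R$, then $(\ast)$ holds, and $W$ terminates on $\Phi$ iff $m_W(\Phi)=m_{\mathbf R}(\Phi)$.*

## 3 A CRITERION FOR TERMINATION

In this section $G=G(\mathbf C)$, and $G[X]$ is the subgraph induced by $X$. We first construct a terminating sequence for two-edge dependencies satisfying $(\ast)$. We then show that $(\ast)$ is necessary for any number of edges.

### 3.1 CONSTRUCTING A TERMINATING SEQUENCE

Assume that $(\ast)$ holds and that every member of $\mathbf C$ has two edges. A rule may destroy independencies established by earlier rules, so the sequence will have to restore them repeatedly.

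**Frames.** A *frame* consists of a set $X\subseteq R$, a partition of $R-X$ into sets $Z_j$, and cliques $S_j\subseteq X$, such that every component of $G[Z_j]$ has exactly $S_j$ as its set of outside neighbours in $G$. We refer to the frame by $X$. A distribution *respects* the frame if

$$\Phi=\Phi^{\downarrow X}\prod_j\kappa_j(Z_j\mid S_j)\tag{2}$$

for some conditional distributions $\kappa_j$. It is *settled* on $X$ if $\Phi^{\downarrow X}$ is a product of nonnegative functions on cliques of $G[X]$.

Suppose $\Phi$ respects the frame $X$ and is settled on $X$. Take $\mathbf P=\{P_1,P_2\}\in\mathbf C$ and put $V=P_1\cap P_2$. By Equation 2, $\Phi^{\downarrow XV}$ is a product of functions on cliques and of the marginalized factors $\kappa_j(Z_j\cap V\mid S_j)$. Each factor involves only attributes of $P_1$ or only attributes of $P_2$. Therefore

$$\Phi^{\downarrow XV}=\Phi^{\downarrow (XV)\cap P_1}\otimes\Phi^{\downarrow (XV)\cap P_2}=m_{\mathbf P}(\Phi)^{\downarrow XV}.$$

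**Lemma 3** *If $\Phi$ respects the frame $X$ and is settled on $X$, then no single rule of $\mathbf C$ changes $\Phi^{\downarrow X}$.*

**A tree of frames.** We build a binary tree whose root is the frame $X=R$. A frame is a leaf if $X$ is a clique. Otherwise choose an inclusion-minimal $S\subset X$ such that $G[X-S]$ is disconnected. By Lemma 1(d), $S$ is a clique. By minimality, every attribute of $S$ has a neighbour in every component of $G[X-S]$. Put

$$\Delta=(X-S)\cup\bigcup\{Z_j : S_j\not\subseteq S\}.$$

For each $Z_j$ in this union, $S_j-S$ is a nonempty clique. Thus all components of $G[Z_j]$ attach to one and the same component of $G[X-S]$. It follows that each component of $G[\Delta]$ contains exactly one component of $G[X-S]$, and that its set of outside neighbours is $S$.

In particular, $G[\Delta]$ is disconnected. By $(\ast)$, some $\mathbf Q=\{Q_1,Q_2\}\in\mathbf C$ splits $\Delta$. Put $V=Q_1\cap Q_2$. Each component of $G[\Delta]$ lies in $Q_1-V$ or in $Q_2-V$, so both of these sets meet $X$. Hence $V\cap X$ disconnects $G[X]$. Since $V\cap X\subseteq S$, minimality gives $V\cap X=S$.

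The children of $X$ are $X_1=X\cap Q_1$ and $X_2=X\cap Q_2$. They are proper subsets of $X$ with union $X$ and intersection $S$. The frame $X_1$ keeps the pairs $(Z_j,S_j)$ with $S_j\subseteq X_1$ and has one new pair $(\Delta-Q_1,S)$. Here $\Delta-Q_1$ consists of $X_2-S$ and all the remaining $Z_j$, and it is a union of components of $G[\Delta]$. So $X_1$ is a frame. The frame $X_2$ is defined symmetrically.

**Restoring a frame.** Let $W_R$ be the empty sequence. With $\mathbf Q$ as just chosen, put

$$W_{X_1}=W_{X_2}=W_X\,\mathbf Q\,W_X.\tag{3}$$

We show, from the root downwards, that for every $\Phi$ the distribution $m_{W_X}(\Phi)$ respects $X$ and has the marginal $\Phi^{\downarrow X}$. This is trivial at the root.

Assume it for $X$, and let $\Psi=m_{W_X}(\Phi)$. By Equation 2, $\Delta$ is independent of $R-\Delta$ given $S$ under $\Psi$. Since $S\subseteq V\subseteq R-\Delta$,

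$$m_{\mathbf Q}(\Psi)^{\downarrow XV}=\Psi^{\downarrow V}\,\Psi(X_1-S\mid S)\,\Psi(X_2-S\mid S).$$

Summing over $V-S$ shows that $m_{\mathbf Q}(\Psi)$ has the marginal $\Phi^{\downarrow X_1}\otimes\Phi^{\downarrow X_2}$ on $X$. The second copy of $W_X$ keeps this marginal and yields a distribution of the form

$$\Phi^{\downarrow X_1}\,\Phi(X_2-S\mid S)\prod_j\kappa_j(Z_j\mid S_j).$$

The product of $\Phi(X_2-S\mid S)$ and the $\kappa_j$ with $S_j\not\subseteq X_1$ is a conditional distribution of $\Delta-Q_1$ given $S$. So the result respects $X_1$, and by symmetry it respects $X_2$. This completes the induction.

**Lemma 4** *For every $\Phi$ and every frame $X$ in the tree, $m_{W_X}(\Phi)$ respects $X$ and has the marginal $\Phi^{\downarrow X}$. If $X$ has children $X_1,X_2$, then $m_{W_{X_1}}(\Phi)^{\downarrow X}=\Phi^{\downarrow X_1}\otimes\Phi^{\downarrow X_2}$.*

**Settling a frame.** Put $W^*_X=W_X$ at a leaf, and $W^*_X=W^*_{X_1}W^*_{X_2}$ elsewhere.

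Call a sequence *guarded by $W$* if it is a concatenation of blocks of the form $W$ or $W\mathbf P$, with $\mathbf P\in\mathbf C$, and its last block is $W$. Concatenating two guarded sequences, with or without one letter between them, gives a guarded sequence. By Equation 3, $W_Y$ is guarded by $W_X$ for every descendant $Y$ of $X$. Hence $W_X^*$ is also guarded by $W_X$.

We show, from the leaves upwards, that $W_X^*$ makes every distribution settled on $X$. At a leaf, $X$ is a clique and there is nothing to prove. Otherwise write $W=W_{X_1}=W_{X_2}$. After $W^*_{X_1}$ the distribution is settled on $X_1$. The sequence $W^*_{X_2}$ is guarded by $W$. By Lemmas 3 and 4 for the frame $X_1$, none of its blocks changes the marginal on $X_1$.

The final distribution $\Psi$ is therefore settled on both $X_1$ and $X_2$. As the last block is $W$, Lemma 4 gives $\Psi^{\downarrow X}=\Psi^{\downarrow X_1}\otimes\Psi^{\downarrow X_2}$. Since $S$ is a clique, $\Psi$ is settled on $X$.

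The tree has depth less than $l$. It thus has fewer than $2^l$ leaves, and each $W_X$ has fewer than $2^l$ letters.

**Lemma 5** *If all members of $\mathbf C$ have two edges and $(\ast)$ holds, then one sequence of length less than $4^l$ turns every distribution into a product of nonnegative functions on the cliques of $G$.*

### 3.2 NECESSITY

Now let the members of $\mathbf C$ have any number of edges. We first observe that $(\ast)$ makes $\mathbf C$ equivalent to a single GAJD.

Let $\mathbf C'$ consist of all $\{R-\Delta_1,R-\Delta_2\}$, where $\Delta_1,\Delta_2$ are disjoint nonempty sets and some member of $\mathbf C$ has no edge meeting both. By Lemma 1(b), $\mathbf C$ implies $\mathbf C'$. The two families split the same sets, so $\mathbf C'$ has the graph $G$ and satisfies $(\ast)$. A distribution satisfying $\mathbf C$ is fixed by the sequence of Lemma 5 for $\mathbf C'$, so it is a product of functions on the cliques of $G$. Conversely, every such product satisfies $\mathbf C$. Thus $\mathbf C$ is equivalent to the GAJD formed by the maximal cliques of $G$.

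Suppose then that $\mathbf C$ is not equivalent to a single GAJD, so that $(\ast)$ fails. For a set $\Delta$ chosen below and $0<\varepsilon<1$, put

$$\Phi_\varepsilon=(1-\varepsilon)\Theta_\Delta+\varepsilon\,2^{-l}.$$

Every $\Psi=m_W(\Phi_\varepsilon)$ is strictly positive, and by Equation 1 its value at a tuple $t$ depends only on $t[\Delta]$. If $W$ terminates, Lemma 1(b) shows that nonadjacent attributes of $G$ are independent given the others. Applying Lemma 1(e) and fixing the values outside $\Delta$, we find that $\Psi$ is a product of positive functions on the cliques of $G[\Delta]$. We show that a given $W$ terminates for only finitely many $\varepsilon$.

*Case 1: some $\Delta$ is disconnected in $G$ but is split by no member of $\mathbf C$.* Choose attributes $A,B$ in different components of $G[\Delta]$. Their covariance under $m_W(\Phi_\varepsilon)$ is a rational function of $\varepsilon$, and it vanishes whenever $W$ terminates. Every rule fixes $\Theta_\Delta$, so by continuity the covariance tends to $1/4$ as $\varepsilon\to0$. It therefore has finitely many zeros.

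*Case 2: $G$ has a chordless cycle $\Delta$ of length $k\ge4$.* The obstruction here is that maximum likelihood estimates for nonchordal graphs are not rational [6]. We verify the instance we need.

Let $2j(t)$ be the number of cycle edges whose ends differ in $t$. For $\mu>0$, let $I_\mu(t)$ be the distribution proportional to $\mu^{j(t)}$. Under $I_\mu$, the ends of a given cycle edge differ with probability

$$e(\mu)=\frac{2\mu P'(\mu)}{kP(\mu)},\qquad P(\mu)=\sum_j\binom{k}{2j}\mu^j.$$

Since $e(0)=0$ and $e(1)=1/2$, we can choose $\mu\in(0,1)$ with $2e(\mu)=\varepsilon$. Both $I_\mu$ and $\Phi_\varepsilon$ are invariant under complementing all bits, so they have the same marginals on the cycle edges.

If $W$ terminates, $\Psi$ also has these marginals, and $\log\Psi-\log I_\mu$ is a sum of functions on cycle edges. Hence

$$\sum_t(\Psi(t)-I_\mu(t))(\log\Psi(t)-\log I_\mu(t))=0.$$

All terms are nonnegative, so $\Psi=I_\mu$.

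Fix tuples with $j(t)=1$ and $j(t')=0$. The ratio of their probabilities under $m_W(\Phi_\varepsilon)$ is a rational function $r(\varepsilon)$. Termination for infinitely many $\varepsilon$ would give $r(2e(\mu))=\mu$ identically, so $e$ would have degree one. But $P(-\tan^2\theta)=\cos k\theta/\cos^k\theta$, so $e$ has $\lfloor k/2\rfloor\ge2$ distinct poles. This is a contradiction.

In either case, the strictly positive distributions on which $W$ terminates are the common zeros of rational functions that do not all vanish identically. They form a set of Lebesgue measure zero in the simplex, and there are only countably many $W$. Together with Lemmas 2 and 5, this gives our first theorem.

**Theorem 1** *Let $\mathbf C$ be a set of GAJDs on $l$ attributes.*

*(a) If $\mathbf C$ is not equivalent to a single GAJD, then almost no distribution on binary domains has a finite chase.*

*(b) If $\mathbf C$ is equivalent to $\otimes\mathbf R$ and all its members have two edges, then some sequence $W$ of length less than $4^l$ satisfies $m_W=m_{\mathbf R}$ on all distributions over all finite domains.*

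*In particular, for a set of two-edge GAJDs, every distribution has a finite chase iff the set is equivalent to a single GAJD.*

## 4 FAILURE OF THE CRITERION FOR THREE EDGES

Every GAJD is equivalent to a set of two-edge GAJDs, so one might expect Theorem 1(b) to hold for any number of edges. We show that it already fails for three.

### 4.1 THE DEPENDENCIES

Take eight attributes $A_0,\dots,A_3,B_0,\dots,B_3$ with values $\pm1$, and the tree

$$\mathbf R=\{A_0B_0,\ A_0A_1,A_0A_2,A_0A_3,\ B_0B_1,B_0B_2,B_0B_3\}.$$

In this section the indices $i,j,k$ range over $\{1,2,3\}$. Put $X=A_1A_2A_3$, $Y=B_1B_2B_3$, $X_j=X-A_j$ and $Y_i=Y-B_i$. Let $\mathbf C$ consist of the six hypertrees

$$\mathbf E_i=\{A_0XY_i,\ A_0B_0Y_i,\ B_0B_i\},\qquad \mathbf F_j=\{B_0YX_j,\ A_0B_0X_j,\ A_0A_j\}.$$

Each edge of $\mathbf R$ lies in an edge of each of these, so $\otimes\mathbf R$ implies $\mathbf C$. Conversely, $\mathbf E_i$ makes $B_i$ independent of all other attributes given $B_0$, and $\mathbf F_j$ does the same for $A_j$ given $A_0$. Removing the six leaves one at a time gives the factorization along $\mathbf R$. Thus $\mathbf C$ is equivalent to $\otimes\mathbf R$.

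On relations, six steps suffice. Let $r^*$ be the join of the projections of a relation $r$ on the edges of $\mathbf R$. No step leads outside $r^*$. Given $t\in r^*$, start with a tuple of $r$ that agrees with $t$ on $A_0B_0$. The attribute $B_i$ occurs in only one edge of $\mathbf E_i$, namely $B_0B_i$. So the project-join mapping of $\mathbf E_i$ lets us overwrite its value with $t[B_i]$. The same holds for $\mathbf F_j$ and $A_j$. Applying each of the six mappings once, in any order, therefore produces $r^*$.

### 4.2 THE DERIVATIVE OF A SEQUENCE

For $0<\rho<1$, consider the distribution

$$\Phi_\rho=2^{-8}\prod_j(1+\rho a_0a_j)\prod_i(1+\rho b_0b_i).$$

It is strictly positive and is fixed by all six rules. Under it, the $A$'s are independent of the $B$'s. All expectations below refer to $\Phi_\rho$.

Put $\bar a_j=a_j-\rho a_0$ and $\bar b_i=b_i-\rho b_0$. Let $\mathcal V$ be the space with the orthogonal basis of fifteen functions

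$$\bar a_jb_0,\qquad a_0\bar b_i,\qquad \bar a_j\bar b_i .$$

For $f\in\mathcal V$ and small $\varepsilon$, the distribution $\Phi_\rho(1+\varepsilon f)$ has the marginal $\Phi_\rho^{\downarrow S}(1+\varepsilon E[f\mid S])$ on a set $S$. Each basis function has conditional expectation zero given any edge of $\mathbf R$. Hence

$$m_{\mathbf R}(\Phi_\rho(1+\varepsilon f))=\Phi_\rho.\tag{4}$$

For $\mathbf Q\in\mathbf C$, Equation 1 gives $m_{\mathbf Q}(\Phi_\rho(1+\varepsilon f))=\Phi_\rho(1+\varepsilon L_{\mathbf Q}f+O(\varepsilon^2))$, where

$$L_{\mathbf Q}f=E[f\mid Q_1]+E[f\mid Q_2]+E[f\mid Q_3]-E[f\mid S_2]-E[f\mid S_3].$$

By the chain rule, the derivative $L_W$ of $m_W$ is the corresponding product of these operators. We shall show that no $L_W$ vanishes on $\mathcal V$ for all $\rho$.

Let $g$ be a function of the $A$'s and $h$ a function of the $B$'s, both with mean zero. Independence gives

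$$L_{\mathbf E_i}(gh)=(g-E[g\mid A_0])\,E[h\mid Y_i]+E[g\mid A_0]\,E[h\mid B_0Y_i].$$

Thus $L_{\mathbf E_i}$ sends $a_0\bar b_i$ to zero, fixes $a_0\bar b_k$ for $k\ne i$, and sends $\bar a_jh$ to $\bar a_jE[h\mid Y_i]$. Put

$$c=\frac{\rho}{1+\rho^2},\qquad s_j=\sum_{k\ne j}\bar a_k,\qquad t_i=\sum_{k\ne i}\bar b_k.$$

Bayes' rule gives $E[b_0\mid Y_i]=c\sum_{k\ne i}b_k=c(t_i+2\rho b_0)$. Also $E[\bar b_i\mid Y_i]=0$, and for $k\ne i$,

$$E[\bar b_k\mid Y_i]=\bar b_k+\rho b_0-\rho c\,(t_i+2\rho b_0).$$

So $\mathcal V$ is invariant. In the basis above, $L_{\mathbf E_i}=K_{\mathbf E_i}+cN_{\mathbf E_i}$, where both matrices have entries polynomial in $\rho$, and $N_{\mathbf E_i}$ acts by

$$\begin{aligned}
a_0\bar b_k&\mapsto0, & \bar a_jb_0&\mapsto\bar a_j(t_i+2\rho b_0),\\
\bar a_j\bar b_i&\mapsto0, & \bar a_j\bar b_k&\mapsto-\rho\,\bar a_j(t_i+2\rho b_0)\quad(k\ne i).
\end{aligned}$$

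Exchanging the $A$'s and $B$'s gives the matrices for $\mathbf F_j$.

The products $L_W$ contain terms of both signs. To rule out complete cancellation, we examine their poles as functions of a complex variable $\rho$. Let $W=\mathbf Q^{(1)}\cdots\mathbf Q^{(n)}$ have distinct consecutive letters. The matrix $(1+\rho^2)^nL_W$ is polynomial in $\rho$. At $\rho=\sqrt{-1}$ it equals

$$\rho^nN_{\mathbf Q^{(n)}}\cdots N_{\mathbf Q^{(1)}}.\tag{5}$$

Consider the vectors

$$u_{ji}=s_j(t_i+2\rho b_0),\qquad v_{ji}=(s_j+2\rho a_0)t_i,$$

whose coordinate vectors are nonzero for every complex $\rho$. The sums $t_i$ and $t_k$ have $1+\delta_{ik}$ terms in common, where $\delta$ is the Kronecker symbol, and likewise for $s_j$ and $s_k$. Therefore

$$\begin{aligned}
N_{\mathbf E_k}u_{ji}&=\rho\,u_{jk}\quad(k\ne i), & N_{\mathbf E_k}v_{ji}&=-\rho(1+\delta_{ik})\,u_{jk},\\
N_{\mathbf F_k}v_{ji}&=\rho\,v_{ki}\quad(k\ne j), & N_{\mathbf F_k}u_{ji}&=-\rho(1+\delta_{jk})\,v_{ki}.
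\end{aligned}\tag{6}$$

By symmetry, suppose that $W$ begins with $\mathbf E_i$. The first factor in Equation 5 sends $s_1b_0$ to $u_{1i}$. By Equation 6 and induction, the image after a letter $\mathbf E_k$ is a nonzero multiple of some $u_{jk}$. Similarly, the image after a letter $\mathbf F_k$ is a nonzero multiple of some $v_{ki}$. The two cases omitted from Equation 6 would require a repeated letter. Hence the matrix in Equation 5 is nonzero.

It follows that $L_W$ is nonzero on $\mathcal V$ for all but finitely many real $\rho\in(0,1)$. This also holds for the empty sequence. Comparison with Equation 4 shows that $m_W$ and $m_{\mathbf R}$ are different rational mappings, so they agree only on a set of measure zero. We now apply Lemma 2 and take the union over all $W$.

**Theorem 2** *The six three-edge GAJDs $\otimes\mathbf E_i,\otimes\mathbf F_j$ on eight binary attributes are together equivalent to the single GAJD $\otimes\mathbf R$. Their project-join mappings enforce them on every relation in six steps. Nevertheless, the distributions that have a finite chase form a set of measure zero.*

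If each of these six dependencies is replaced by its two constituent conditional independencies, Theorem 1(b) applies. Thus logically equivalent sets of GAJDs can have opposite termination behaviour.

## 5 TESTING TERMINATION

We now ask whether one can recognize the individual distributions that have a finite chase. We first prove a lemma on matrices, then encode it in three conditional independencies. Finally we show that the encoding needs four attributes.

### 5.1 A MATRIX AND ITS TRANSPOSE

Our aim is to reduce a word problem to the question whether some product of $M$ and $M^T$ annihilates a vector. We adapt Mihailova's subgroup construction [13] so that all generators have the form $U^TU$. The use of a rank-one matrix as a zero test goes back to Paterson [14], and block shifts are used to combine matrices in [2].

**The group.** By the Novikov-Boone theorem, some finitely presented group has an unsolvable word problem [11]. For each nontrivial generator $g$, adjoin a generator $s$ with $s^2=(sg)^2=1$. This is an amalgamated product with a dihedral group over $\langle g\rangle$, so the original group embeds. The resulting group is generated by the involutions $s$ and $sg$. We can therefore fix a group

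$$\Gamma=\langle x_1,\dots,x_n\mid r_1,\dots,r_m\rangle$$

with unsolvable word problem in which every $x_i^2=1$.

The matrices $u=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $u^T$ freely generate a free group [18]. Identify the symbol $x_i$ with the matrix $(u^T)^iu^i$, for $1\le i\le n+1$, and write $y=x_{n+1}$. In a reduced word in the $x_i^{\pm1}$, neighbouring powers of $u$ or of $u^T$ merge at most in pairs, with exponent $\pm(i-j)\ne0$. So the $x_i$ freely generate a group $\Lambda$. They are symmetric matrices, so transposition reverses words.

Let $\theta$ be the natural homomorphism from $\Lambda$ onto the free product $\Gamma*\langle y\rangle$. Since $x_i=x_i^{-1}$ in $\Gamma$, we have $\theta(r_j^T)=\theta(r_j)^{-1}=1$.

Regard $\Lambda\times\Lambda$ as a group of block diagonal $4\times4$ matrices. Let $H$ be the subgroup generated by the pairs

$$(r^Tzr,\ z),\qquad r\in\{1,r_1,\dots,r_m\},\quad z\in\{1,x_1,\dots,x_{n+1}\}.$$

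Each generator is $U^TU$ for some $U=(u^ir,u^i)\in SL_4(\mathbb Z)$ with $0\le i\le n+1$. List these matrices $U$ as $U_1,\dots,U_p$. Note that $H$ is closed under transposition.

For a word $w$ in $x_1^{\pm1},\dots,x_n^{\pm1}$, put $h_w=(wyw^{-1}y^{-1},1)$. We claim that

$$h_w\in H\iff w=1\text{ in }\Gamma.\tag{7}$$

The two entries of any element of $H$ have the same image under $\theta$. So if $h_w\in H$, then $\theta(w)$ commutes with $y$ in the free product, which forces $\theta(w)=1$.

Conversely, $H$ contains the diagonal, so $N=\{f:(f,1)\in H\}$ is normal in $\Lambda$. Modulo $N$ we have $r_j^Tzr_j=z$ for each listed $z$. The choice $z=1$ gives $r_j^T=r_j^{-1}$, and the other choices then show that $r_j$ is central in $\Lambda/N$. If $w=1$ in $\Gamma$, then $w$ is a product of conjugates of the $r_j^{\pm1}$. It is thus central modulo $N$, and $h_w\in H$.

**The zero test.** For $g\in SL_4(\mathbb Z)$, let $\sigma(g)$ be the direct sum of 25 copies of the Kronecker square of $g\oplus1$. This is an integer representation with $\sigma(g^T)=\sigma(g)^T$. Let $\beta_0$ be the concatenation of the 25 unit vectors of $\mathbb Z^{25}$. The coordinates of $\sigma(g)\beta_0$ include all monomials of degree at most two in the entries of $g$. From $w$ we can therefore compute an integer vector $\alpha_0$ with

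$$\alpha_0^T\sigma(g)\beta_0=\sum_{i,j}(g-h_w)_{ij}^2.$$

Add two coordinates by setting $\tau(g)=\sigma(g)\oplus I_2$, $\alpha=(\alpha_0,\tfrac12,0)$ and $\beta=(\beta_0,0,\tfrac12)$. Consider the four numbers

$$\alpha^T\tau(g)\beta,\qquad\beta^T\tau(g)\alpha,\qquad\alpha^T\tau(g)\alpha,\qquad\beta^T\tau(g)\beta.\tag{8}$$

The first vanishes iff $g=h_w$, and the second iff $g^T=h_w$. The last two lie in $\mathbb Z+\frac14$ and never vanish.

**The matrix.** Take blocks numbered $0,\dots,2p$, each of dimension 627. Let $M$ send

- block $2i-2$ to block $2i-1$ by $\tau(U_i)$, for $1\le i\le p$;
- block $2i-1$ to block $2i$ by $\tau(U_i)^{-1}$, for $1\le i\le p$;
- block $2p$ to block $0$ by $\beta\alpha^T$.

Then $M^T$ moves around this cycle in the other direction, using the transposed matrices. Let $v$ equal $\beta$ in block 0 and zero elsewhere.

A product of $M$ and $M^T$ carries $v$ along a walk on the cycle. Passing through block $2i-1$ in either direction leaves the vector unchanged. Entering that block and turning back multiplies the vector by $\tau(U_i^TU_i)$ on one side and by its inverse on the other. Hence, for any $g\in H$, we can reach block $2p$ with the vector $\tau(g)\beta$. If $h_w\in H$, we take $g=h_w$, and one more application of $M$ gives zero.

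If $h_w\notin H$, none of the numbers in Equation 8 vanishes for $g\in H$. By induction along any walk, the vector at an even block is then a nonzero multiple of $\tau(g)\alpha$ or $\tau(g)\beta$ with $g\in H$. Odd blocks are entered through invertible matrices, so the vector is never zero. Equation 7 now gives:

**Lemma 6** *There are an integer $d$ and a vector $v\in\mathbb Q^d$ for which the following is undecidable: given a rational $d\times d$ matrix $M$, does some product of copies of $M$ and $M^T$ send $v$ to zero?*

### 5.2 FOUR ATTRIBUTES

Let $A_1,A_2,A_3$ range over the $2d$ signed unit vectors of $\mathbb Q^d$, and let $B$ range over $\pm1$. Let $\mathbf C_0$ consist of

$$\mathbf Q_i=\{A_1A_2A_3,\ A_iB\},\qquad i=1,2,3.$$

Given $M$, put $M_{12}=M_{23}=I$, $M_{13}=M$ and $M_{ji}=M_{ij}^T$. Choose a rational $\varepsilon>0$ small enough that

$$\pi(a_1,a_2,a_3)=(2d)^{-3}\Big(1+\varepsilon\sum_{i<j}a_i^TM_{ij}a_j\Big)$$

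is strictly positive. The signed unit vectors sum to zero. So $\pi$ is a distribution with uniform single marginals and pair marginals $(2d)^{-2}(1+\varepsilon a_i^TM_{ij}a_j)$. For $i\neq j$ and any vector $z$, it follows that

$$E_\pi[z^TA_j\mid A_i=a_i]=\frac{\varepsilon}{d}\,(M_{ij}z)^Ta_i .$$

For $z$ with all entries in $(-1,1)$, define the strictly positive distribution

$$\Phi_{j,z}(a_1,a_2,a_3,b)=\pi(a_1,a_2,a_3)\,\frac{1+b\,z^Ta_j}{2}.$$

The rule $\mathbf Q_i$ keeps $\pi$ and replaces the conditional distribution of $B$ by its conditional distribution given $A_i$. Thus $\mathbf Q_j$ fixes $\Phi_{j,z}$, while for $i\ne j$,

$$m_{\mathbf Q_i}(\Phi_{j,z})=\Phi_{i,\,(\varepsilon/d)M_{ij}z}.\tag{9}$$

If $z\ne0$, the conditional distribution of $B$ given $A_1A_2A_3$ varies with $A_j$, so it is not a function of any other $A_i$. Hence $\Phi_{j,z}$ satisfies $\mathbf C_0$ iff $z=0$.

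Rescale the vector $v$ of Lemma 6 so that its entries lie in $(-1,1)$, and start from $\Phi_{1,v}$. By Equation 9, a sequence is a walk on the indices $1,2,3$. Up to a nonzero scalar, the move from 3 to 1 applies $M$, the move from 1 to 3 applies $M^T$, and the moves through 2 apply the identity. Every product of $M$ and $M^T$ arises in this way. So $\Phi_{1,v}$ has a finite chase iff some such product annihilates $v$.

Any given sequence can be checked in exact rational arithmetic. A computable bound on its length would therefore give a decision procedure.

**Theorem 3** *For the fixed set $\mathbf C_0$ of three conditional independencies on four attributes, with fixed finite domains, it is undecidable whether a given strictly positive rational distribution has a finite chase. Among the inputs that have one, the length of a shortest terminating sequence is bounded by no computable function of the input size.*

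### 5.3 THREE ATTRIBUTES

We show that on three attributes a finite chase, if one exists, needs at most three steps. Fewer attributes need at most one step.

By Lemma 1, deleting an edge contained in another does not change a mapping. We may also discard the trivial hypertree $\{R\}$. With $\{i,j,k\}=\{1,2,3\}$, the remaining hypertrees are $\{A_1,A_2,A_3\}$, the families $\{A_i,A_jA_k\}$, and the *chains* $\{A_iA_j,A_iA_k\}$ with *centre* $i$.

The first of these terminates in one step, since a product of three marginals satisfies every GAJD. If $\{A_i,A_jA_k\}\in\mathbf C$, apply it. Every rule then either fixes the result or turns it into that product, so two steps suffice. A single chain needs one step. Two cases remain.

*Two chains, with centres 1 and 2.* Both preserve $\Phi^{\downarrow A_1A_2}$. For each value $a_3$, the rule with centre $i$ replaces $f=\Phi(a_3\mid A_1A_2)$ by $E_if=E[f\mid A_i]$. The $E_i$ are orthogonal projections in $L^2(\Phi^{\downarrow A_1A_2})$.

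Suppose a terminating sequence begins with centre 1, and put $P=E_1E_2E_1$. Then $P^{n+1}f=P^nf$ for large $n$. Since $P$ is self-adjoint, $P^2f=Pf$. A vector fixed by $P$ loses no norm under either projection and is fixed by both. So the sequence of centres $1,2,1$ terminates.

*All three chains.* Link two tuples of the support when they agree on an attribute. The rules act separately on the resulting connected components, and they neither merge nor disconnect them. We may therefore condition on one component, provided the sequence we find does not depend on that component.

Let $T_{ij}$ be conditional expectation given $A_i$, restricted to the mean-zero functions of $A_j$. The single marginals never change, $T_{ij}^*=T_{ji}$, and $\|T_{ij}\|\le1$. The rule with centre $i$ keeps $T_{ij}$ and $T_{ik}$ and replaces $T_{jk}$ by $T_{ji}T_{ik}$.

Suppose all three dependencies hold, and let $T_{jk}$ have the largest norm $\nu$. From $T_{jk}=T_{ji}T_{ik}$ we get $\nu\le\nu^2$, so $\nu$ is 0 or 1. If $\nu=1$, a nonzero mean-zero function of $A_k$ keeps its norm under both $T_{jk}$ and $T_{ik}$. On the support it is then a function of each attribute separately. By connectedness it is constant, a contradiction. So termination forces all the operators to vanish.

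A step with centre $i$ creates the operator $T_{ji}T_{ik}$. If the next step has centre $j$, it creates $T_{ji}^*T_{ji}T_{ik}$, which vanishes only if $T_{ji}T_{ik}$ does. Working backwards through a terminating sequence, we find that its first step, with centre $i$ say, already makes $T_{jk}=0$. Centre $j$ then makes $T_{ik}=0$, and centre $k$ makes $T_{ij}=0$. The result is a chain with pairwise independent attributes, hence a product distribution. So the sequence $i,j,k$ terminates on every component.

**Theorem 4** *For any set of GAJDs on at most three attributes, a distribution with a finite chase has one of length at most three. For rational distributions, the existence of a finite chase is therefore decidable in this case.*

## 6 CONCLUSION

The relational and probabilistic chase give the same answers to implication questions about GAJDs, but they differ as procedures for enforcing dependencies. For two-edge GAJDs, a finite chase is always available exactly when the given set is equivalent to a single GAJD. With three edges this equivalence is no longer sufficient. For a fixed set of three two-edge GAJDs on four attributes, the existence of a finite chase for a given distribution is undecidable.

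Three questions remain open. We do not know whether the bound $4^l$ in Theorem 1 can be made polynomial. We have no necessary and sufficient condition for termination when the dependencies have more than two edges. We also do not know whether Theorem 3 holds for some set of only two dependencies.
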